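# NEARLY OPTIMAL QUANTUM AND RANDOMIZED ALGORITHMS FOR THE VALUE OF CONTINUOUS-TIME QUADRATIC FRACTIONAL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding, within $\epsilon$, the optimal value of a continuous-time quadratic fractional programming problem (CQFP) with a concave numerator, a convex denominator and fixed nonnegative constraint matrices. For data of integer smoothness $r\ge1$ and any $\gamma>0$, a quantum algorithm needs only $O(\epsilon^{-1/(r+1)-\gamma})$ queries. For Lipschitz data, a classical randomized algorithm needs only $O(\epsilon^{-2/3-\gamma})$ real arithmetic operations, whereas deterministic methods need order $1/\epsilon$. Both exponents are optimal up to $\gamma$. Neither strict concavity nor regularity of optimal solutions is assumed. The results follow from a general theorem: a concave dynamic program with bounded Lipschitz stages and a state of fixed dimension can be evaluated at almost the cost of estimating a sum with one term per stage.

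## 1. INTRODUCTION

This article concerns the *continuous-time quadratic fractional programming problem* (in short, the problem (CQFP)), an optimal control problem with linear Volterra constraints that is defined in Section 2. It contains the continuous-time linear programs arising from Bellman's bottleneck problem [2]. Their duality theory goes back to Tyndall [21] and Levinson [14], and algorithms for the separated case were given by Pullan [18], Fleischer and Sethuraman [7] and Weiss [22].

For ratio objectives, Wen and Wu [23] combined discretization with the parametric method of Dinkelbach [5]. Lur, Ho, Lu and Wen [15] carried this approach to (CQFP) and showed that the size of the discretization can be fixed in advance from the tolerance $\epsilon$. When all data are Lipschitz, their bound calls for order $1/\epsilon$ subintervals. Even a solver that is nearly linear in the number of subintervals, such as that of Dong, Lee and Ye [6], then spends at least order $1/\epsilon$ operations. We ask what the tolerance really costs.

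For a single integral of smoothness $r$, the deterministic, randomized and quantum costs have orders $\epsilon^{-1/r}$, $\epsilon^{-1/(r+1/2)}$ and $\epsilon^{-1/(r+1)}$, by Bakhvalov [1] and Novak [17]. Kacewicz [13] reached the last two exponents, with an arbitrarily small loss, for initial-value problems; see also Heinrich and Milla [12]. These methods rest on the Lipschitz dependence of the trajectory on the data, which fails for optimal trajectories. Sampling has also been applied to the state space of Markov decision problems by Rust [20], and to blocks coupled by one budget constraint by Blum and Hu [3]. We know of no published counterpart of [13] for constrained optimal control without strict concavity.

We prove one under the sign and semi-definiteness assumptions of [15], with the constraint matrices fixed. For every $\gamma>0$, the optimal value can be found within $\epsilon$, with probability at least $3/4$, by $O(\epsilon^{-1/(r+1)-\gamma})$ quantum queries. For Lipschitz data it can also be found by $O(\epsilon^{-2/3-\gamma})$ classical real arithmetic operations. This is fewer than are needed to write down the discretized problem of [15]. The algorithms return the value, not a solution, and we do not estimate the constants, which depend on $\gamma$ and on the problem class.

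The main step is Theorem 6.1, on concave dynamic programs of fixed dimension $d$. Its proof rests on a dichotomy. On some time intervals, primal and dual paths pair with full rank $d$, and there the problem reduces to products of matrices. Elsewhere the state can be compressed to dimension $d-1$, and induction applies.

The paper is arranged as follows. In Section 2, we turn the parametric problems into concave dynamic programs. Section 3 collects three estimation tools, and Section 4 normalizes the programs. In Section 5, we treat intervals of full rank. In Section 6, we reduce the dimension and prove the general theorem. Section 7 applies it to (CQFP), and Section 8 concludes.

## 2. PARAMETRIC PROBLEMS AND CONCAVE CHAINS

We scale the time horizon to $1$. The problem is

$$
\text{(CQFP)}\qquad
\begin{aligned}
\text{maximize}\quad&\frac{\mu+\int_0^1\{\frac12x^\top Dx+\mathbf f^\top x\}\,dt}{\xi+\int_0^1\{\frac12x^\top Ex+\mathbf h^\top x\}\,dt}\\
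\text{subject to}\quad&Bx(t)\le\mathbf g(t)+\int_0^tKx(u)\,du,\qquad x\in L^\infty([0,1],\mathbb R^q_+),
\end{aligned}
$$

where

- $B$ and $K$ are nonnegative $p\times q$ matrices, $B$ has no zero column, $\mu\ge0$ and $\xi>0$;
- $-D(t)$ and $E(t)$ are symmetric positive semi-definite, and $\mathbf g(t),\mathbf h(t)\ge0$;
- the entries of $D,E,\mathbf f,\mathbf g,\mathbf h$ have derivatives of orders $0,\dots,r-1$ bounded by $c_0$, the last being $c_0$-Lipschitz.

We regard $B,K,\mu,\xi,c_0>0$ and the integer $r\ge1$ as fixed.

A *query* returns the data at one time point, and quantum queries are understood as in [11]. *Operations* are counted in the real-number model, with finitely many built-in constants and unit cost for arithmetic, square roots, comparisons, random numbers and queries. To *estimate with tolerance* $\eta$ is to return a value within $\eta$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ repetitions fails with probability at most $\delta$. Cost bounds are worst-case: a procedure is stopped when it exceeds its bound.

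For $\lambda\ge0$, let $\mathcal F(\lambda)$ be the maximum of the numerator minus $\lambda$ times the denominator. By [15, Section 2], $\mathcal F$ is decreasing and its zero is the optimal value $V(\mathrm{CQFP})$, which lies in a fixed interval $[0,\lambda_{\max}]$. Since the denominator is at least $\xi$,

$$|\mathcal F(\lambda)|\ge\xi\,|\lambda-V(\mathrm{CQFP})|.\tag{1}$$

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A *chain* of dimension $d$ is a list of concave Lipschitz functions $G_1,\dots,G_L$ on $\mathbb B\times\mathbb B$, called *stages*. It has *bound* $W$ if each $G_j$ satisfies $|G_j|\le W$ and is $W$-Lipschitz in each argument. The integers $0,\dots,L$ are its *nodes*, and

$$G_{[i,k]}(y_i,y_k)=\max_{y_{i+1},\dots,y_{k-1}\in\mathbb B}\ \sum_{j=i+1}^kG_j(y_{j-1},y_j).$$

**Lemma 2.1.** *For $\lambda\in[0,\lambda_{\max}]$ and $L\in\mathbb N$, there is a chain of dimension $q$ and bound $O(1)$ such that $\mathcal F(\lambda)=\mu-\lambda\xi+G_{[0,L]}(0,0)$. Every value of a stage can be computed within $\eta$ from $O(1+L^{-r-1}/\eta)$ queries.*

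*Proof.* Adding the constraints and using Gronwall's inequality shows that feasible solutions take values in a fixed box $X=[0,c_1]^q$. Let $x$ be any measurable $X$-valued function, and let $v(t)\ge0$ be its largest constraint violation at time $t$. Let $\sigma$ be the least positive entry of $B$ and $\nu$ the largest row sum of $K$. Define $u$ by $\sigma u(t)=v(t)+\nu\int_0^tu$, and put $x_j'=(x_j-u)_+$.

In each row, either $(Bx')_i=0$, or

$$(Bx')_i\le(Bx)_i-\sigma u\le\mathbf g_i+\int_0^t(Kx')_i.$$

Thus $x'$ is feasible, and $\|x-x'\|_{L^1}=O(\|v\|_{L^1})$. For a large constant $M_0$, put

$$\varphi(t,y,x)=\tfrac12x^\top(D-\lambda E)x+(\mathbf f-\lambda\mathbf h)^\top x-M_0\|(Bx-\mathbf g-Ky)_+\|_\infty .$$

Then $\mathcal F(\lambda)-\mu+\lambda\xi$ is the maximum of $\int_0^1\varphi(t,\int_0^tx,x(t))\,dt$ over all $X$-valued $x$. The function $\varphi$ is concave in $(y,x)$, and is $M_1$-Lipschitz in $y$ for a constant $M_1$.

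With $t_j=j/L$, define

$$G_j(y,y')=\max_{x(\cdot)\in X}\Big\{\int_{t_{j-1}}^{t_j}\varphi\Big(t,\,y+\int_{t_{j-1}}^tx,\,x(t)\Big)dt-M_1\Big|y+\int_{t_{j-1}}^{t_j}x-y'\Big|\Big\},\tag{2}$$

omitting the last term when $j=L$. Here $y,y'$ range over the ball of radius $\max_X|x|$, which we rescale to $\mathbb B$. Removing a jump of the state changes the later integrals by no more than its penalty. This proves the formula for $\mathcal F$.

Finally, query $O(n)$ equally spaced points of $[t_{j-1},t_j]$, and use in (2) any admissible data that match the answers within $(nL)^{-r}$. By polynomial interpolation, these data differ from the true ones by $O((nL)^{-r})$ on the interval. The error in $G_j$ is therefore $O(L^{-r-1}n^{-r})$. ∎

## 3. ESTIMATION OF MAXIMA, SUMS AND PRODUCTS

We treat both settings together by putting

$$(\kappa,s)=(2,\tfrac12)\ \text{ (randomized)},\qquad(\kappa,s)=(1,0)\ \text{ (quantum)}.$$

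The mean output of a procedure with values in $[-1,1]$ can be estimated with tolerance $\delta\le1$ from $O(\delta^{-\kappa})$ runs. This follows from Chebyshev's inequality in the first setting. In the second it is amplitude estimation [4, 16], which runs the procedure and its inverse with measurements deferred. A superposition of procedures costs as many queries as the most expensive one.

**Lemma 3.1.** *Let a concave function have oscillation at most $R$ on a known compact convex subset of $\mathbb R^k$. Its supremum can be found within $\eta$ from $O(\Lambda^k)$ values, each accurate to $\Omega(\eta\Lambda^{-k})$, where $\Lambda=\log(2+R/\eta)$.*

*Proof.* Let $k=1$ and scale the domain to $[0,1]$. Removing length $u=\min(\eta/R,1/4)$ at each end lowers the supremum by $O(\eta)$ and leaves an $(R/u)$-Lipschitz function. Evaluate at the two trisection points and discard the third beyond the smaller answer. By concavity, the supremum falls by at most twice the evaluation error. After $O(\Lambda)$ steps the function varies by $O(\eta)$. For $k>1$, maximize one coordinate at a time. ∎

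The next lemma is the multilevel Monte Carlo method of Heinrich [10] and Giles [8], in both settings.

**Lemma 3.2.** *Let $m\ge2$ and $\eta_k=\eta m^{-s}2^{-k}$, and let $k_0$ be least with $m\eta_{k_0}\le\eta/4$. A sum of $m$ numbers can be estimated with tolerance $\eta$ by using, for each $0\le k\le k_0$, at most $O(m2^{-\kappa k}\log^4m)$ estimates of single terms with tolerance $\eta_k$.*

*Proof.* Reduce all failure probabilities to $1/(1000m)$. Estimate every term with tolerance $\eta_0$, and store the results. For $k\ge1$, let $Z_k$ be the difference of the estimates with tolerances $\eta_k$ and $\eta_{k-1}$ of a uniformly chosen term, truncated to $[-3\eta_k,3\eta_k]$. The stored estimate is used when $k=1$.

If the stored estimates are correct, their sum plus $m\sum_k\mathbb EZ_k$ is within $\eta/2$ of the required sum, by telescoping. Estimate each $\mathbb EZ_k$ with tolerance $\eta/(2mk_0)$. Since $\kappa(1-s)=1$, this takes $O(k_0^\kappa m2^{-\kappa k})$ runs, repeated $O(\log(2k_0))$ times. ∎

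The following is a discrete form of Kacewicz's recursion [13].

**Lemma 3.3.** *Fix $R\ge1$, $k\ge0$, $\epsilon,\gamma>0$ and a matrix size. Suppose that all products of consecutive matrices among $M_1,\dots,M_n$ have norm at most $R$, and that each $M_i$ can be estimated with tolerance $\eta$ at cost*

$$Q\big(1+(n^{-s}/\eta)^\kappa\big)\log^k(2+1/\eta).$$

*Then $M_n\cdots M_1$ can be estimated with tolerance $\epsilon$ at cost $O(Qn^{1+\gamma})$.*

*Proof.* Let $m$ be a large constant, and pad with identities so that $n$ is a power of $m$. To estimate a product of $m^i$ factors with tolerance $\eta$, split it into $m$ equal subproducts $A_j$. Obtain estimates $\hat A_j$ with tolerance $\eta$.

If $\eta$ is small in terms of $m$ and $R$, products of consecutive $\hat A_j$ have norm at most $2R$, and

$$A_m\cdots A_1=\hat A_m\cdots\hat A_1+\sum_j\hat A_m\cdots\hat A_{j+1}(A_j-\hat A_j)\hat A_{j-1}\cdots\hat A_1+O_R(m^2\eta^2).$$

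The remainder is then at most $\eta/2$. Estimate the sum entrywise by Lemma 3.2.

We may assume that $\epsilon$ is small. Tolerances never increase in this recursion and stay above $\epsilon n^{-O(1)}$, so the logarithmic factor is $O(\log^k(2n))$. By induction on $i$, the cost is

$$O\Big(Q\log^k(2n)\,(C_Rm\log^6m)^i\big(1+(m^{is}n^{-s}/\eta)^\kappa\big)\Big),$$

where $C_R$ does not depend on $m$. Choose $m$ with $C_R\log^6m\le m^{\gamma/2}$. ∎

## 4. NORMALIZATION OF A CHAIN

Fix $d\ge1$ and $\gamma\in(0,1)$, and put

$$\beta=\frac{\gamma}{4d+4},\qquad\chi(u)=\max(u^{-\kappa},u^{-\gamma}).$$

The function $\chi$ is decreasing, and $\chi(uv)\le\chi(u)\chi(v)$.

Let $N\le L$ be a power of two. We identify the *grid point* $t=i/N$ with the node $\lfloor tL\rfloor$. Through Section 6, intervals have grid endpoints, and a *step* is an interval of length $1/N$. A *call* is an estimate of a value $G_I(y,y')$ with $|I|\le1/2$. If its tolerance is $\eta$, we assign it the *price*

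$$|I|^{1+\gamma}\chi(\eta|I|^{-s}).\tag{3}$$

In Section 6, calls will be answered recursively at a cost bounded by a common multiple of their price.

Suppose that both stages at a node $j$ are $W_j$-Lipschitz in the state at that node. Given a vector $\hat\pi$ and an invertible affine map $\alpha(y)=A^{-1}(y-y_c)$, a *clip* replaces these stages by

$$
\begin{aligned}
G_j^{\rm new}(\cdot,v)&=\max_{y\in\mathbb B}\{G_j(\cdot,y)+\hat\pi\cdot y-\tfrac12W_j|v-\alpha(y)|\},\\
G_{j+1}^{\rm new}(v,\cdot)&=\max_{y\in\mathbb B}\{G_{j+1}(y,\cdot)-\hat\pi\cdot y-\tfrac12W_j|v-\alpha(y)|\}.
\end{aligned}\tag{4}
$$

The result is a chain in which $W_j$ is halved and the other Lipschitz bounds are unchanged. Clips at different nodes commute.

**Proposition 4.1.** *There is $C_0=C_0(d,\gamma)$ with the following property. Let a chain with known Lipschitz bounds and two end states $y,y'$ be given. For every $N$, calls of total price at most $C_0$, made on clipped versions of the chain, produce with probability at least $0.9$:*

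*(i) a clipped chain that is $1$-Lipschitz at all grid points and whose value $G_{[0,1]}(0,0)$ equals the original value between $y$ and $y'$;*

*(ii) finite tables, satisfied by this chain, such that any two $1$-Lipschitz chains $G,G'$ on the grid that satisfy them obey*

$$\|G_I-G_I'\|_\infty\le|I|^\beta\quad\text{for all intervals }I.\tag{5}$$

*Proof.* Substitute $y,y'$ into the end stages, so that these no longer depend on the end states. By Lagrange duality there is a *certificate*: states $y_j^*$ and multipliers $\pi_j^*$, with $\pi_0^*=\pi_L^*=0$, such that $(y_{j-1}^*,y_j^*)$ maximizes $G_j(z,z')-\pi_{j-1}^*\cdot z+\pi_j^*\cdot z'$.

Call a clip *safe* if $\alpha(y_j^*)\in\mathbb B$ and $\pi=A^\top(\pi_j^*-\hat\pi)$ has norm at most $W_j/2$. In that case

$$\pm\pi\cdot v-\tfrac12W_j|v-\alpha(z)|\le\pm\pi\cdot\alpha(z),$$

with equality at $v=\alpha(z)$. Replacing $(y_j^*,\pi_j^*)$ by $(\alpha(y_j^*),\pi)$ therefore gives a certificate of the new chain, with the same value. This remains true if we perform the safe clips at only some of the nodes.

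We next show how to find a safe clip. Write $W=W_j$ and $\delta=1/(14d)$. Let $f_-$ and $f_+$ be the values of the parts of the chain before and after $j$, as functions of the state at $j$. Suppose that both are known within $\delta W/2$. We can then choose concave $W$-Lipschitz functions $\hat f_\pm$ within $\delta W$ of them. Take $|\hat\pi|\le W$ such that $\hat f_-(z)+\hat\pi\cdot z$ and $\hat f_+(z)-\hat\pi\cdot z$ have a common maximizer.

Let $S$ be the set on which $\hat f_-+\hat f_+$ is within $4\delta W$ of its maximum. It contains $y_j^*$ and a ball of radius $\delta$. On $S$, the functions $f_+(z)-\pi_j^*\cdot z$ and $\hat f_+(z)-\hat\pi\cdot z$ have oscillations at most $8\delta W$ and $4\delta W$. Hence $(\pi_j^*-\hat\pi)\cdot z$ has oscillation at most $14\delta W$ there. By John's theorem, choose

$$y_c+d^{-1}A\mathbb B\subset S\subset y_c+A\mathbb B.$$

Then $|A^\top(\pi_j^*-\hat\pi)|\le7d\delta W=W/2$, so the clip is safe.

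Now process the grid points from coarse to fine, clipping each until its Lipschitz bound is at most $1$. Put $\delta_0=\delta(1-2^{-\beta})/4$. As soon as both endpoints of a dyadic interval $I$ with $|I|\le1/2$ are finished, tabulate $G_I$ within $\delta_0|I|^\beta$. This takes $O(|I|^{-2d\beta})$ calls.

To clip the midpoint of $I$ when its bound is $W>1$, tabulate the two halves of $I$ within $\delta W/4$, using $O(1)$ calls. The rest of $[0,1]$ consists of tabulated dyadic intervals of distinct lengths. This gives $f_\pm$ within $\delta W/2$ for the version of the chain in which only the endpoints of all these intervals are clipped. That version carries the certificate, so we obtain a safe clip.

At the end, tabulate all these dyadic intervals again, for the final chain. Every interval is a union of dyadic ones with at most two of each length, so (5) follows.

Finally, repeat each call with $|I|=2^{-k}$ a total of $O(k)$ times, or $O(k+i)$ times if it serves a clip with $W\in(2^i,2^{i+1}]$. The failure probabilities then sum to at most $0.1$. The total price is

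$$O\Big(\sum_kk2^{-k\gamma+(2d+2)k\beta}+\sum_{k,i}(k+i)2^{-(k+i)\gamma}\Big)=O(1).\qquad∎$$

## 5. PRIMAL AND DUAL PATHS AND INTERVALS OF FULL RANK

Let $\mathcal C$ be the set of $1$-Lipschitz chains on the grid that satisfy the tables. The algorithm knows $\mathcal C$, and we assume that it contains the true chain. Fix any known $\tilde G\in\mathcal C$.

The grid size $N$ will be chosen last. *Bounded* means bounded independently of $N$ and $\mathcal C$. A quantity is *free* if, for every $\epsilon>0$ and all $N$ beyond a threshold independent of $\mathcal C$, it can be estimated with tolerance $\epsilon$ at price at most $\epsilon$. A bounded list of free quantities is free.

By Lemma 3.1, the maximum of $G_I$ plus a known concave function of oscillation at most $R$, where $R\ge1$ and $|I|\le1/2$, can be estimated with tolerance $\eta$ at price

$$O\Big(|I|^{1+\gamma}\big(1+(|I|^s/\eta)^\kappa\big)\log^{O(1)}(2+R/\eta)\Big).\tag{6}$$

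We use standard convex duality [19]. Put

$$H_I(y,\pi')=\max_{y'\in\mathbb B}\{G_I(y,y')+\pi'\cdot y'\},\qquad G_I^*(\pi,\pi')=\max_{y\in\mathbb B}\{H_I(y,\pi')-\pi\cdot y\}.$$

By the minimax theorem and the Lipschitz property, $G_I^*$ is the minimum, over intermediate multipliers in $\mathbb B$, of the sum of $G^*$ over the steps of $I$. Moreover,

$$H_I(y,\pi')=\min_{\pi\in\mathbb B}\{G_I^*(\pi,\pi')+\pi\cdot y\},\qquad G_I(y,y')=\min_{\pi'\in\mathbb B}\{H_I(y,\pi')-\pi'\cdot y'\}.\tag{7}$$

A *primal path* of $G\in\mathcal C$ is a sequence $Y=(y_t,U_t)$ in $\mathbb B\times\mathbb R$ with $U_b-U_a\le G_{[a,b]}(y_a,y_b)$ for $a<b$. A *dual path* is a sequence $P=(\pi_t,V_t)$ in $\mathbb B\times\mathbb R$ with $V_a-V_b\ge G^*_{[a,b]}(\pi_a,\pi_b)$. Unless the chain is specified, a path may belong to any member of $\mathcal C$. Convex combinations of paths of one chain are again paths of it, and

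$$U_b-U_a+\pi_b\cdot y_b\ \le\ H_{[a,b]}(y_a,\pi_b)\ \le\ V_a-V_b+\pi_a\cdot y_a.\tag{8}$$

Define the *pairing*

$$\langle Y,P\rangle_t=U_t+V_t+\pi_t\cdot y_t.$$

For paths of one chain it is nonincreasing, and its decrease is the difference between the outer terms of (8). If $Y$ belongs to $G$ and $P$ to $G'$, then

$$\langle Y,P\rangle_b-\langle Y,P\rangle_a\le(H_{[a,b]}-H'_{[a,b]})(y_a,\pi_b)\le(b-a)^\beta.\tag{9}$$

The *defects* of $Y$ and $P$ on $J=[a,b]$ are $G_J(0,0)-(U_b-U_a)$ and $V_a-V_b-G_J(0,0)$, each computed in its own chain. The Lipschitz property and (5) give three facts:

- a path that is optimal between its endpoints has defect at most $4$;
- restriction to a subinterval adds at most $4$ to the defect;
- if both defects are at most $e$, the pairing decreases by at most $2e+3$ from $a$ to $b$.

**Lemma 5.1.** *If $Y$ and $P$ have defects at most $e$ on $J$, the number of non-overlapping subintervals on which their pairing oscillates by more than $\eta$ is bounded in terms of $e$ and $\eta$.*

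*Proof.* Cut $J$ at the multiples of $1/m$, where $m$ is a power of two with $m^{-\beta}\le\eta/4$. At most $m$ of the subintervals are cut. Within one part, the pairing rises by at most $\eta/4$ between any two times, by (9). A part containing $k$ of the subintervals thus has increment at most $-k\eta+(k+1)\eta/4$. Summing gives $\frac34\eta\sum k\le2e+3+m\eta/4$. ∎

Consequently, given boundedly many such pairs, we can split $J$ greedily into boundedly many parts of two kinds: single steps, and intervals of prescribed small length on which all the pairings oscillate by at most $\eta$.

A *$\rho$-frame* consists of primal paths $Y_0,\dots,Y_d$ and dual paths $P_0,\dots,P_d$ such that, at every time, the simplex of states and the simplex of multipliers contain balls of radius $\rho$ about their barycenters.

**Lemma 5.2.** *Let $J$ carry a $\rho$-frame with defects at most $10$, and let $\delta>0$ and $G'\in\mathcal C$. Every path on $J$ of defect at most $e$ has a copy that is a path of $G'$ and whose states, or multipliers, are within $\delta$ of the original ones at all times. The defect of the copy is bounded in terms of $e,\rho,\delta$.*

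*Proof.* Consider a primal path $Y$. Split $J$ as above for the pairings $\langle Y,P_j\rangle$, with $\eta=\delta\rho/3$ and with parts $I$ satisfying $|I|^\beta\le\eta$. Let $Y'$ have the same states as $Y$ at the splitting points and be optimal for $G'$ in between. By (5), it loses at most $|I|^\beta$ on each part, so its defect is bounded.

On a part $[a,b]$ that is not a step, add a constant so that $U_a'=U_a$. Then $U_b'\ge U_b-\eta$, and (9) gives

$$\langle Y,P_j\rangle_b-2\eta\le\langle Y',P_j\rangle_t\le\langle Y,P_j\rangle_a+\eta.$$

Thus the pairings of $Y$ and $Y'$ with $P_j$ differ by at most $3\eta$. The linear function $\pi\mapsto(y_t'-y_t)\cdot\pi$ therefore oscillates by at most $6\eta$ on a ball of radius $\rho$, and $|y_t'-y_t|\le\delta$. The dual case is symmetric. ∎

Say that $(y,\pi)$ is *$(\rho,g)$-regular* for $G$ on $I$ if the balls of radius $\rho$ about $y$ and $\pi$ lie in $\mathbb B$, and on their product $H_I$ is within $g$ of a function

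$$(z,w)\mapsto u(z)+w\cdot T(z),$$

where $u,T$ are affine and the linear part of $T$ has least singular value at least $\rho$.

**Lemma 5.3.** *There are $c,C>0$, depending only on $d$, with the following property. Fix $\rho,\epsilon>0$, let $N$ be large, and let $|I|^\beta\le c\rho^3$. For any $(y,\pi)$ there is a procedure of price at most $\epsilon$ that estimates $H_I(y,\pi)$ with tolerance $Cg+\epsilon$ whenever $(y,\pi)$ is $(\rho,g)$-regular for the true chain with $g\le c\rho^3$. The procedure does not depend on $g$.*

*Proof.* Let $I=[a,b]$, and let $v_0,\dots,v_d$ be the unit vertices of a centered regular simplex. Unmarked $O$-constants in this proof depend only on $d$.

For the true chain, let $Y_i$ attain $H_I(y+\rho v_i,\pi)$, with $U_i(a)=0$. Let $P_j$ attain $H_I(y,\pi+\rho v_j)$ in the sense of (7), with $V_j(b)=0$. Put $X_{ij}=\langle Y_i,P_j\rangle$. By (8),

$$X_{ij}(b)\le H_I(y+\rho v_i,\pi+\rho v_j)\le X_{ij}(a).$$

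The average of $X_{ij}(a)-X_{ij}(b)$ equals

$$\operatorname{avg}_jH_I(y,\pi+\rho v_j)-\operatorname{avg}_iH_I(y+\rho v_i,\pi)\le2g.$$

So each $X_{ij}(t)$ stays within $O(g)$ of the middle term above. The matrix

$$S_t=\big((y_i-y_0)\cdot(\pi_j-\pi_0)\big)_{i,j\ge1}=\big(X_{ij}-X_{i0}-X_{0j}+X_{00}\big)_{i,j\ge1}\tag{10}$$

therefore satisfies $\|S_t^{-1}\|=O(\rho^{-3})$, if $c$ is small.

The algorithm knows the paths $\tilde Y_i,\tilde P_j$ built in the same way from $\tilde G$. They obey the same estimates with $g+|I|^\beta$ in place of $g$. The pairing $\langle\tilde Y_i,P_j\rangle$ equals $X_{ij}$ at $a$ and $\langle\tilde Y_i,\tilde P_j\rangle$ at $b$. By (9), it is within $O(c\rho^3)$ of $X_{ij}$ throughout. By (10), the barycentric coordinates of $\tilde y_i(t)$ in the true simplex are within $O(c)$ of those of $y_i(t)$. The same holds for the multipliers.

Shrink the known simplices by one half about their barycenters, and call the new vertices *test points*. They lie in the true simplices, and their matrices of barycentric coordinates have inverses of norm $O(1)$.

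Cut $I$ at the multiples of $1/n$, for a large power of two $n$, into cells $[t_{k-1},t_k]$. Let $g_k$ be the total decrease of all $X_{ij}$ on the $k$th cell, so that $\sum g_k=O(g)$. Let

$$m_k(z,w)=u_k(z)+w\cdot T_k(z),\qquad u_k,T_k\text{ affine},$$

interpolate $H_{[t_{k-1},t_k]}$ at the test states of time $t_{k-1}$ and the test multipliers of time $t_k$. Applying (8) to convex combinations of the paths gives

$$m_k(z,\pi_j(t_k))=V_j(t_{k-1})-V_j(t_k)+\pi_j(t_{k-1})\cdot z+O(g_k\|\zeta\|_1),\tag{11}$$

where $\zeta$ is the vector of barycentric coordinates of $z\in\mathbb R^d$ at time $t_{k-1}$.

Iterate the affine maps $(z,U)\mapsto(T_k(z),U+u_k(z))$. At time $t_k$, put

$$e_k=\max_j\big|U+V_j+\pi_j\cdot z-\operatorname{avg}_iX_{ij}\big|.$$

By (10), $\|\zeta\|_1\le1+O(\rho^{-3}e_{k-1})$. Hence (11) yields

$$e_k\le e_{k-1}+O\big(g_k(1+\rho^{-3}e_{k-1})\big).$$

Since $\sum g_k=O(\rho^3)$, we obtain

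$$e_l=O(e_k+g)\qquad(k\le l)\tag{12}$$

for any starting time and point. Starting from $(y,0)$ at time $a$ gives $e_0=0$. The final value of $U+\pi\cdot z$ is then $H_I(y,\pi)+O(g)$.

It remains to estimate the composition of the maps. Replace the coordinate $U$ by $U-\operatorname{avg}_i\tilde U_i(t)$. We have $|\tilde U_i-U_i|=O(1)$, because the pairings are close. The vector whose maximum norm is $e_k$ is thus an affine function of the new coordinates, and this function and its inverse are bounded in terms of $\rho$. So (12) bounds all consecutive products of the matrices of the affine maps.

The entries of each matrix are affine in $(d+1)^2$ values of $H$, with slopes bounded in terms of $\rho$. By (6), Lemma 3.3 applies with $Q=O_\rho(n^{-1-\gamma})$ and with $\gamma/2$ in place of $\gamma$. The price is $O_{\rho,\epsilon,\gamma}(n^{-\gamma/2})$, which is at most $\epsilon$ for large $n$. ∎

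Optimal paths need not pass through regular points. The next proof moves them slightly into a frame.

**Proposition 5.1.** *Fix $\rho>0$. If $J$ carries a $\rho$-frame with defects at most $10$, then every value $G_J(y,y')$ is free.*

*Proof.* Fix $\epsilon>0$. We first compare two arbitrary chains $G,G'\in\mathcal C$. Let $Y^*$ attain $G_J(y,y')$, and let the dual path $P^*$ attain $G_J'(y,y')$ in (7). The increment of their pairing over $J$ is $\Delta=(G_J-G_J')(y,y')$.

By Lemma 5.2 with $\delta=\rho/4$, copy the primal paths of the frame into $G$ and its dual paths into $G'$. Mix the copies, with weight $\omega$, into $Y^*$ and $P^*$, respectively. This gives an $(\omega\rho/2)$-frame $(Y_i),(P_j')$ with bounded defects and averages $\bar Y,\bar P'$. Choose $\omega$ so small that $\langle\bar Y,\bar P'\rangle$ has increment at least $\Delta-\epsilon$ over $J$.

Put $\rho_1=\omega\rho/8$. Within distance $\rho_1$, copy $Y_i$ to a path $Y_i'$ of $G'$, and $P_j'$ to a path $P_j$ of $G$. Each of the two chains now has primal and dual simplices that contain the balls of radius $3\rho_1$ about $\bar y_t$ and $\bar\pi_t'$. Let $g(I)$ be the total decrease on $I$ of all $\langle Y_i,P_j\rangle$ and $\langle Y_i',P_j'\rangle$. It is nonnegative and additive, and $g(J)\le e$ for a bounded $e$.

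Let $I=[a,b]\subset J$. By (8), on the product of the simplices of $G$, the function $H_I$ is within $g(I)$ of a function $u(z)+w\cdot T(z)$ with $T(y_i(a))=y_i(b)$. The least singular value of $T$ is at least $3\rho_1$. The difference of the two functions is concave in $z$ and convex in $w$. It is therefore $(2g(I)/\rho_1)$-Lipschitz in each argument within distance $2\rho_1$ of $\bar y_a$ and $\bar\pi_b'$. The same holds for $G'$. Hence, for $\rho_2\le\rho_1/4$, every point within $\rho_1$ of $(\bar y_a,\bar\pi_b')$ is

$$\big(\rho_2,\ 4g(I)\rho_2/\rho_1\big)\text{-regular for both }G\text{ and }G'.\tag{13}$$

Choose such a $\rho_2$ with $e\rho_2/\rho_1\le\epsilon$. None of these constants depends on $G$ or $G'$.

We now describe the procedure. Cut $J$ at the multiples of $1/n$, for a large power of two $n$. Apply Lemma 5.3, with radius $\rho_2$ and additive tolerance at most $\epsilon/n$, to every cell and every point of an $(\epsilon/n)$-net of $\mathbb B\times\mathbb B$. These tests are boundedly many, so their total price and failure probability can be made arbitrarily small. Keep those members of $\mathcal C$ for which the answers satisfy every error bound promised by that lemma. With high probability the true chain is kept. Return the value at $(y,y')$ of any kept chain.

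Let $G$ and $G'$ both be kept. At most $e/(c\rho_2^3)$ cells have $g(I)>c\rho_2^3$. By (9), they contribute at most $\epsilon$ to the increment of $\langle\bar Y,\bar P'\rangle$, if $n$ is large. On every other cell, (9), (13) and the Lipschitz continuity of $H$ bound the increment by $O(g(I)\rho_2/\rho_1+\epsilon/n)$. Summing gives $\Delta\le O(\epsilon)$, with a constant depending only on $d$. Exchanging $G$ and $G'$ completes the proof. ∎

## 6. REDUCTION OF THE DIMENSION

We now come to the general theorem. For $d=0$ a chain is a sum, and the theorem says that positive dimension costs almost nothing more.

**Theorem 6.1.** *Fix integers $d,k\ge0$ and $\gamma>0$. There is a constant $C$ such that the following holds in both settings. Let a chain of dimension $d$ have $L$ stages and bound $W$, and let $0<\eta\le W$. Suppose that every value of a stage can be estimated with any tolerance $\eta'$ at cost at most*

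$$Q\big(1+(\eta L^{-s}/\eta')^\kappa\big)\log^k(2+W/\eta').\tag{14}$$

*Then $G_{[0,L]}(y,y')$ can be estimated with tolerance $\eta$ by stage estimates of total cost at most*

$$CQL\,(LW/\eta)^\gamma.$$

*In the randomized setting, at most $CL(LW/\eta)^\gamma$ further operations are needed.*

We need two lemmas in the setting of Section 5. We call $|I|^\beta$ the *weight* of $I$.

**Lemma 6.1.** *Let $\ell$ be a negative power of two, and let $\tau,\delta\in(0,1)$. From $\mathcal C$ alone, each dyadic cell of length $\ell$ can be divided into boundedly many intervals of three kinds:*

*(i) single steps;*

*(ii) intervals carrying an $\Omega(\tau^d)$-frame with defects at most $10$;*

*(iii) intervals, called thin, of weight at most $\delta$.*

*Each thin interval has a marked grid point $t$, nonempty compact convex sets $\mathcal Y_t,\mathcal P_t\subset\mathbb B$, points $y^\circ,\pi^\circ\in\mathbb B$, and affine maps $\phi_t,\psi_t:\mathbb B\to\mathbb R^{d-1}$ with $|\phi_t|\le4d$ and $|\psi_t|\le M=O(\tau^{-d})$, such that*

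$$\Pi_t(y,\pi):=(y-y^\circ)\cdot(\pi-\pi^\circ)-\phi_t(y)\cdot\psi_t(\pi)\in[-\tau,\tau]\quad\text{on }\mathcal Y_t\times\mathcal P_t.\tag{15}$$

*Moreover, for any paths $Y,P$ on $[0,1]$ with defects at most $4$, the thin intervals with $(y_t,\pi_t)\notin\mathcal Y_t\times\mathcal P_t$ have total weight at most $\delta$. The implied constants depend only on $d$.*

*Proof.* Say that an interval has *rank $R$* if it carries paths $Y_0,\dots,Y_R,P_0,\dots,P_R$ such that the $R\times R$ matrix (10) satisfies $|\det S_t|\ge(\tau/2)^R$ throughout. We require each path to be a restriction of one with defect at most $6$, so that its defect is at most $10$. Every cell has rank $0$, and rank $d$ implies (ii). For $R=0,\dots,d-1$ in turn, we divide each interval $J$ of rank $R$ into steps, thin intervals and intervals of rank $R+1$.

Define $\Pi_t$ as in (15), with $y^\circ=y_0(t)$, $\pi^\circ=\pi_0(t)$ and

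$$\phi_t(y)=\big((y-y_0)\cdot(\pi_j-\pi_0)\big)_{j=1}^R,\qquad\psi_t(\pi)=S_t^{-1}\big((y_i-y_0)\cdot(\pi-\pi_0)\big)_{i=1}^R,$$

padded with zeros. This is a Schur complement: adjoining two paths $Y,P$ multiplies $\det S_t$ by $\Pi_t(y_t,\pi_t)$.

By Lemma 5.1, split $J$ into steps and intervals $I$ of length at most $\ell_R$ on which all $\langle Y_i,P_j\rangle$ oscillate by at most $\eta\le1$. Call a primal path $Y$ on $I$ *calm* if all $\langle Y,P_j\rangle$ oscillate by at most $\eta$. Define calm dual paths in the same way. Comparison with $P_0$ or $Y_0$ shows that calm paths have defect at most $6$.

For a calm pair, the entries of the enlarged matrix (10) oscillate by at most $4\eta$, except for the last diagonal entry. By (9), that entry rises by at most $\ell_R^\beta+3\eta$. So if $\eta$ and $\ell_R$ are small in terms of $\tau$, then

$$\Pi_{t'}(y_{t'},\pi_{t'})\le\Pi_t(y_t,\pi_t)+\tau/2\qquad(t\le t'\text{ in }I).\tag{16}$$

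Let $\mathcal Y_t$ and $\mathcal P_t$ be the closed convex hulls of the states and multipliers of calm paths at time $t$. If (15) holds at some $t\in I$, declare $I$ thin and mark $t$.

Otherwise, at every $t\in I$ some calm pair has $|\Pi_t|>\tau$, because $\Pi_t$ is affine in each argument. Let $t^*$ be the last point at which some calm pair has $\Pi_{t^*}>\tau$. By (16), that pair has $\Pi_t\ge\tau/2$ for $t\le t^*$. At the next grid point some calm pair has $\Pi<-\tau$, and it has $\Pi\le-\tau/2$ from then on. Thus $I$ consists of at most two intervals of rank $R+1$ and one step. If $t^*$ does not exist, or is the right endpoint, one pair serves for all of $I$.

It remains to choose $\ell_R$. The number of intervals of rank $R$ is bounded before $\ell_R$ is chosen. By Lemma 5.1, a given pair $Y,P$ with defects at most $4$ fails to be calm on a number of intervals $I$ that is bounded independently of $\ell_R$. Choose $\ell_R$ so that $\ell_R^\beta\le\delta$ and these intervals have total weight at most $\delta/d$. ∎

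**Lemma 6.2.** *If Theorem 6.1 holds in dimension $d-1$, then $G_{[0,1]}(0,0)$ is free.*

*Proof.* Fix $\epsilon\in(0,1)$. Apply Lemma 6.1 with $\tau=\epsilon\ell$, where first $\ell$ and then $\delta$ will be taken small. Let $Y^*,P^*$ be primal and dual paths attaining $G_{[0,1]}(0,0)$ for the true chain.

In each cell whose thin intervals have total weight above $4\sqrt\delta$, choose two *cuts* as follows. Draw $u$ uniformly from $[0,\sqrt\delta]$. Take the marked point of the first thin interval at which the thin weight, accumulated from the left, exceeds $u$. Do the same from the right. A thin interval $I$ is selected with probability at most $2|I|^\beta/\sqrt\delta$. So with probability at least $1-2\sqrt\delta$,

$$(y_t^*,\pi_t^*)\in\mathcal Y_t\times\mathcal P_t\quad\text{at every cut }t.\tag{17}$$

Merge coinciding cuts, and ignore cuts at $0$ and $1$. At each cut, for $z\in\mathbb R^{d-1}$ with $|z|\le4d$, put

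$$
\begin{aligned}
A_t^-(y,z)&=\min_{\pi\in\mathcal P_t}\{\pi\cdot(y-y^\circ)-\psi_t(\pi)\cdot z\},\\
A_t^+(z,y)&=-\pi^\circ\cdot(y-y^\circ)-M|z-\phi_t(y)|.
\end{aligned}
$$

For the segment between consecutive cuts $t<t'$, define

$$\hat G(z,z')=\max_{y\in\mathcal Y_t,\ y'\in\mathbb B}\{A_t^+(z,y)+G_{[t,t']}(y,y')+A_{t'}^-(y',z')\}.\tag{18}$$

At the ends $0$ and $1$, omit the term $A^\pm$ and fix the state at $0$. After rescaling $z$ and subtracting the known constants $\tilde G_{[t,t']}(0,0)$, these functions form a chain of dimension $d-1$. It has at most $3/\ell$ stages and bound $O(\tau^{-d})$.

Assume (17). For $z=\phi_t(y_t^*)$, (15) gives

$$A_t^-(y_t^*,z)+A_t^+(z,y_t^*)=\min_{\pi\in\mathcal P_t}\Pi_t(y_t^*,\pi)\ge-\tau.$$

For all $y^-\in\mathbb B$, $y^+\in\mathcal Y_t$ and $z$, taking $\pi=\pi_t^*$ gives

$$A_t^-(y^-,z)+A_t^+(z,y^+)\le\pi_t^*\cdot(y^--y^+)+\Pi_t(y^+,\pi_t^*)\le\pi_t^*\cdot(y^--y^+)+\tau.$$

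The first inequality, with $Y^*$, bounds the value of the chain (18) from below. The second, with the dual path inequalities for $P^*$, bounds it from above. As there are at most $2/\ell$ cuts, this value is within $2\epsilon$ of $G_{[0,1]}(0,0)$.

Call a segment *inner* if it lies between the two cuts of one cell, and *outer* otherwise. The outer segments consist of boundedly many steps, boundedly many intervals with frames, and parts of thin intervals of total weight at most $4\sqrt\delta/\ell$. On the steps and thin parts, replace $G$ by $\tilde G$. On the intervals with frames, tabulate $G$ by Proposition 5.1 and replace it by a concave $1$-Lipschitz function fitting the table. For small $\delta$ and large $N$, the total error and the price are both at most $\epsilon$. The outer stages are now known functions.

An inner segment has length at most $\ell$. By (6), its stage satisfies (14), with $\eta=\epsilon$ and $Q=O_\epsilon(\ell^{1+\gamma})$, when cost is measured by price. Apply Theorem 6.1 in dimension $d-1$, with exponent $\gamma/(2d+2)$. The price is

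$$O_\epsilon\big(\ell^{1+\gamma}\,\ell^{-1}\,\ell^{-\gamma/2}\big),$$

with a constant independent of $\delta$ and $N$. This is at most $\epsilon$ for small $\ell$. A constant number of repetitions gives the required probability. ∎

*Proof of Theorem 6.1.* We use induction on $d$. The case $d=0$ is Lemma 3.2. Let $d\ge1$, and assume $\gamma<1$ without loss of generality.

Choose a small constant $\theta>0$. Then choose $N\ge8$ so that Lemma 6.2 gives tolerance $\theta$, with probability $0.9$, at price at most $1$. To evaluate a possibly clipped subchain of $L'\ge N$ stages with tolerance $\eta'$, multiply it by $\theta/\eta'$, apply Proposition 4.1, and apply Lemma 6.2. Answer all calls recursively.

Each call involves at most $2L'/3$ stages, and its tolerance is at least a constant times $\eta'$. So all tolerances are at least $\eta L^{-O(1)}$. Put $\Lambda=2LW/\eta$. Along a branch of the recursion, a node is clipped $O(\log\Lambda)$ times. The Lipschitz bounds in (4) decrease geometrically, so all stages remain $O(W)$ in size. A call whose tolerance exceeds a suitable multiple of $LW$ is therefore answered by $0$.

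If $L'<N$, the required value is a maximum over boundedly many arguments of the original stages. The objective is the sum of these stages and of known concave terms of size $O(W)$, which come from the clips. By Lemma 3.1, the cost is

$$O\big(Q(1+(\eta L^{-s}/\eta')^\kappa)\log^{O(1)}\Lambda\big).\tag{19}$$

We claim that the cost is always at most

$$\mathcal B(L',\eta')=\Gamma\,(L')^{1+\gamma}\,\chi\Big(\frac{\eta'(L')^{-s}}{\eta L^{-s}}\Big),\qquad\Gamma=C_1Q\Lambda^{3\gamma}.$$

For $L'<N$ this follows from (19) and $\eta'=O(LW)$, if $C_1$ is large. For $L'\ge N$, a call on $I$ involves at most $2|I|L'$ stages. Recall that $\chi$ is submultiplicative and $\chi(1/\theta)=\theta^\gamma$. By induction on $L'$, the call costs at most $8\theta^\gamma\mathcal B(L',\eta')$ times its price (3). The total price is at most $C_0+1$, and $C_0$ does not depend on $\theta$ or $N$. Choosing $8\theta^\gamma(C_0+1)\le1/2$ proves the claim. Finally, $\mathcal B(L,\eta)\le C_1QL\Lambda^{4\gamma}$, and $\gamma$ was arbitrary.

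It remains to count the other operations in the randomized setting. By reducing tolerances by a constant factor, we may round all answers. A clip is then determined by one of finitely many tables, after division by $W_j$ and subtraction of constants. Likewise, after subtracting the tabulated value at $(0,0)$ from each step, only finitely many classes $\mathcal C$ occur.

For each class, the procedure of Lemma 6.2 makes finitely many calls and random choices. After rounding and truncation, each has finitely many outcomes. These decisions therefore form finite trees that depend only on $d$ and $\gamma$, and we build them into the algorithm.

The known terms coming from clips are values of convex programs with $O(\log\Lambda)$ variables. The ellipsoid method [9] evaluates them to the required accuracy in $\log^{O(1)}\Lambda$ operations. So each recursive call performs $\log^{O(1)}\Lambda$ operations of its own. This is at most $\mathcal B(L',\eta')/2$ with $Q=1$, and the same induction applies. ∎

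## 7. APPROXIMATE VALUES OF (CQFP)

We can now give the algorithm for a prescribed tolerance $\epsilon\in(0,1/2)$.

**Computational Procedure:**

- **Step 1.** Take the least $L$ such that $\eta=L^{-(r+1-s)}\le\xi\epsilon/2$. Start with the interval $[0,\lambda_{\max}]$.
- **Step 2.** At the midpoint $\lambda$, estimate $\mathcal F(\lambda)$ with tolerance $\eta$ by applying Theorem 6.1 to the chain of Lemma 2.1. Use the median of $O(\log(1/\epsilon))$ runs.
- **Step 3.** Keep the right half of the interval if the estimate is positive, and the left half otherwise.
- **Step 4.** If the interval is longer than $\epsilon$, go to Step 2. Otherwise return its midpoint.

**Theorem 7.1.** *Under the assumptions of Section 2, the following statements hold for every $\gamma>0$. The implied constants depend only on $\gamma$ and the fixed parameters.*

*(i) A quantum algorithm estimates $V(\mathrm{CQFP})$ with tolerance $\epsilon$ from $O(\epsilon^{-1/(r+1)-\gamma})$ queries.*

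*(ii) If $r=1$, a classical randomized algorithm does so in $O(\epsilon^{-2/3-\gamma})$ operations, queries included.*

*(iii) In the worst case, quantum algorithms need $\Omega(\epsilon^{-1/(r+1)})$ queries. If $r=1$, randomized algorithms need $\Omega(\epsilon^{-2/3})$ queries and deterministic ones need $\Omega(\epsilon^{-1})$.*

*Proof.* With probability at least $3/4$, all estimates in Step 2 are correct. By (1), the wrong half is then kept only if $|\lambda-V(\mathrm{CQFP})|\le\epsilon/2$. So the interval always stays within $\epsilon/2$ of the optimal value, and the output has error at most $\epsilon$.

To prove part (i), note that $\eta L^{-s}=L^{-r-1}$. Lemma 2.1 gives (14) with $Q=O(1)$ and $W=O(1)$. Since $L=O(\epsilon^{-1/(r+1)})$, the assertion follows from Theorem 6.1 with a sufficiently small exponent.

To prove part (ii), we must evaluate (2) with tolerance $\eta'\le1$ in few operations. Divide its interval into $n=\lceil CL^{-2}/\eta'\rceil$ parts of length $h$. Replacing the control by its averages, and freezing the time and the state on each part, changes the optimal value by $O(h/L)\le\eta'/2$. This follows from Jensen's inequality and Lipschitz continuity.

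The resulting problem is a chain on a ball of twice the radius, with stages

$$\max_{x\in X}\{h\varphi(t,y,x)-2M_1|y+hx-y'|\},$$

except that the last stage keeps the terminal penalty of (2). Indeed, removing an interior jump changes all later terms by at most $2M_1$ times its length.

By Lemma 3.1, these stages can be evaluated in a number of operations polylogarithmic in the accuracy. So Theorem 6.1, with exponent $\gamma'\le1/2$, evaluates (2) in

$$O\big(n(n/\eta')^{\gamma'}\big)=O(L^{2\gamma'}n^2)$$

operations. This is (14) with $\kappa=2$ and $Q=O(L^{2\gamma'})$. Apply Theorem 6.1 again, now with $L=O(\epsilon^{-2/3})$, and take $\gamma'$ small.

To prove part (iii), let $e_1$ be the first unit vector. Take $\mathbf g=c_0\mathbf 1$, $E=0$, $\mathbf h=0$, $D=-c_0e_1e_1^\top$ and $\mathbf f=c\sqrt{2+u}\,e_1$, where $u$ is any scalar function of smoothness $r$ with bound $1$. For a small fixed $c>0$, these data are admissible and the pointwise maximizer $x=\mathbf f/c_0$ is feasible. Hence

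$$V(\mathrm{CQFP})=\frac1\xi\Big(\mu+\frac{c^2}{2c_0}\int_0^1(2+u)\,dt\Big).$$

The lower bounds for integration of Bakhvalov [1] and Novak [17], recalled in Section 1, complete the proof. ∎

## 8. CONCLUSIONS

With the constraint matrices fixed, the optimal value of (CQFP) has the same quantum query exponent as one integral of the same integer smoothness. For Lipschitz data, its randomized arithmetic exponent is $2/3$, again that of integration. Theorem 6.1 uses only concavity, Lipschitz bounds and a fixed state dimension, so it applies to other concave dynamic programs as well.

The constants in the proof grow very quickly with the dimension and with $1/\gamma$, and we make no claim of practical efficiency. It remains open whether the factor $\epsilon^{-\gamma}$ can be replaced by a power of $\log(1/\epsilon)$.
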